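# The Price of an Unknown Marginal in Bayesian Additive Regression Tree Copula Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the copula parameter $c$ of the Bayesian additive regression tree (BART) copula process can be estimated from one realization of the process. There are $n$ observations, $m$ trees with a bounded mean number of leaves, and a fixed number $p$ of covariates, and $mc$ lies in a compact subinterval of $(0,\infty)$. With a known marginal distribution, relative error $n^{-1/2}$ is attainable. With an unknown marginal, we show that on every design the minimax relative error is at least of order
$$\max\{m^{-1/2},\;n^{-1/4}(\log n)^{-(p-1)/2}\}.$$
On dyadic grids, with unobserved trees drawn from a conditionally uniform prior, a rank-based estimator attains this order for every $m$. We also consider general Gaussian copula processes with a nugget and a known kernel. If the latent function is stochastically bounded and a spectral condition holds, the ranks attain the local asymptotic minimax bound, including its constant. No mixing or ergodicity is assumed. Both upper bounds use a convex program that recovers all $n$ latent Gaussian values from their ranks, up to a common shift, with total squared error $O_P(n^\eta)$ for every $\eta>0$.

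**Keywords:** BART, Implicit Copula, Minimax Lower Bound, Ranks, Semiparametric Efficiency

## 1 Introduction

BART (Chipman et al., 2010) represents a regression function as a sum of small random trees. Under suitable tree priors its posterior contracts at near-minimax rates (Ročková and Saha, 2019; Ročková and van der Pas, 2020). Wenkel, Smith and Klein (2026), henceforth WSK, turn it into a distributional regression model called CP-BART. Following Klein and Smith (2019), they extract the Gaussian copula of the $n$ responses and attach an arbitrary marginal $F_Y$ to it. Apart from the trees, the only parameter of this copula is the leaf variance $c$.

WSK estimate $F_Y$ first and the copula second, citing the good properties of two-stage copula estimators (Joe, 2005). Their Theorem 1 treats the design-averaged marginal as known and shows that fractional posteriors for $c$ concentrate at a pseudo-true value $c_n^*$. They leave estimated marginals to future work. We ask for the best guarantee on the copula parameter that any method can give when the marginal must be estimated. We study the case where the data are generated by the copula process itself, so that $c$ has a true value.

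Suppose that $p$ is fixed, that the mean number of leaves is bounded, and that $mc$ is bounded away from zero and infinity. Proposition 1 shows that $c$ can be estimated with relative error $n^{-1/2}$ if $F_Y$ is known, and that $c_n^*$ is not consistent for $c$. Theorem 1 shows that, if $F_Y$ is unknown, no estimator on any design improves on the relative error
$$r_{n,m}:=\max\{m^{-1/2},\;n^{-1/4}(\log n)^{-(p-1)/2}\}.\tag{1}$$
Theorem 2 shows that (1) is the exact minimax rate on dyadic grids under the tree prior of WSK. Theorem 3 gives the exact constant for a known kernel, under a boundedness and a spectral condition, and is not restricted to trees. Most of the work is in showing that the lower bounds are sharp. The marginal cannot be estimated consistently, so the usual route through normal scores is closed. Lemma 1 recovers the latent values from the ranks in another way.

Unknown marginals have been studied extensively in other copula models. For independent replicates, rank-based estimators converge at rate $n^{-1/2}$ (Genest et al., 1995). Efficiency in Gaussian copulas is treated by Klaassen and Wellner (1997), Hoff et al. (2014) and Segers et al. (2014), and the use of Gaussian marginals as a least favorable family comes from the first two of these papers. Chen and Fan (2006) and Chen et al. (2009) treat ergodic Markov chains. In all of these models the empirical marginal is consistent and the rate does not depend on whether the marginal is known. Both properties fail here.

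For directly observed Gaussian processes with a nugget, slow rates for variance parameters are classical, including $n^{-1/4}$ for Brownian-type paths (Chen et al., 2000; Gloter and Jacod, 2001; Tang et al., 2021). An effective dimension of order $\sqrt n(\log n)^{p-1}$ appears in the study of the infinite-tree limit of BART by McCartan and Huang (2026). We bound it for finite ensembles on arbitrary designs. Unknown response transformations are estimated by Horowitz (1996) for linear predictors, and by Snelson et al. (2004) and Kowal and Wu (2025) in models that include Gaussian processes. We know of no earlier rate-optimal or efficient estimator for a non-ergodic copula process with a nonparametric marginal.

Section 2 sets out the model and Section 3 the estimators. Section 4 states the main results and Section 5 discusses them. All proofs are in the Supplementary Material (SM).

## 2 Model

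### 2.1 BART Copula Process

**Tree ensemble:** Let $x_1,\dots,x_n\in[0,1]^p$ be a fixed design, with $n\ge3$. An ensemble $\mathcal E$ consists of $m$ trees, and tree $j$ partitions the cube into $K^j$ boxes, its leaves. Put $\bar K=m^{-1}\sum_jK^j$. Let $1_T\in\{0,1\}^n$ indicate the design points in a box $T$, and define the kernel matrix
$$G=\frac1m\sum_{j=1}^mG_j,\qquad G_j=\sum_{T\text{ leaf of tree }j}1_T1_T^\top .$$
It is positive semidefinite with unit diagonal.

**Copula process:** The leaf values are independent $\mathcal N(0,c)$. With $\theta=mc$, the sum of the trees at the design points is $f\sim\mathcal N(0,\theta G)$. The CP-BART model is
$$Z=f+\xi,\qquad \xi\sim\mathcal N(0,I),\qquad Y_i=F_Y^{-1}\bigl(\Phi(Z_i/\sqrt{1+\theta})\bigr),\tag{2}$$
with $f$ and $\xi$ independent. WSK call $Z$ the pseudo-response and denote it by $\widetilde Z$. We take $F_Y$ continuous, so $Y$ and $Z$ have the same ranks.

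**Standing conditions:** The dimension $p$ is fixed and $m$ may depend on $n$ in any way. The parameter $\theta$ lies in $\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$. This matches the scaling $c\propto1/m$ of the hyperprior in WSK, and makes the error in $\theta$ comparable to the relative error in $c$. The ensemble is fixed or random. Its law does not depend on $(\theta,F_Y)$, and $\mathbb E\bar K\le K_0$ for a constant $K_0$.

### 2.2 Known and Design-Averaged Marginals

Given $f$, the responses are independent, as in the theory of WSK. Let $F_Y^n$ be the average of their conditional distribution functions. Lemma 1 of WSK gives the pseudo-true copula parameter as
$$c_n^*=\frac{\gamma_n^{-1}-1}{m},\qquad \gamma_n=\frac1n\sum_{i=1}^n\operatorname{Var}\{\Phi^{-1}(F_Y^n(Y_i))\mid f\}.$$
The empirical distribution of the responses estimates $F_Y^n$. The next result shows that $F_Y^n$ cannot stand in for $F_Y$.

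**Proposition 1.** *Under the standing conditions, the following hold for every design.*

*(i) If $F_Y$ is known, there is an estimator that does not use $\mathcal E$ and satisfies $\sqrt n(\hat\theta-\theta)\to\mathcal N(0,2(1+\theta)^2)$ in distribution.*

*(ii) For all $n$ and $m$, $\mathbb E c_n^*\le(1-1/K_0)c$. Hence $c_n^*\le\{1-1/(2K_0)\}c$ with probability at least $1/(2K_0)$.*

The proof is in the SM, Section B.

## 3 Estimation

### 3.1 Recovering the Pseudo-Responses

Let $\pi$ be the permutation with $Y_{\pi(1)}<\dots<Y_{\pi(n)}$. For $z\in\mathbb R^n$ and $1\le k<n$, put
$$D_k(z)=z_{\pi(k+1)}-z_{\pi(k)},\qquad k_*=\min(k,n-k).$$
Let $H=I-\mathbf 1\mathbf 1^\top/n$. Call a matrix $W$ *admissible* if it is symmetric, has eigenvalues in $[0,1]$ and satisfies $W\mathbf 1=0$. For such $W$, define
$$\hat Z(W)=\arg\min\Bigl\{\tfrac12z^\top Wz-\sum_{k=1}^{n-1}\log D_k(z)\;:\;\mathbf 1^\top z=0,\ \ 0<D_k(z)\le\frac{\log n}{k_*}\Bigr\}.\tag{3}$$
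The objective is strictly convex and diverges as any spacing tends to zero. The minimizer therefore exists and is unique, and it depends on the data only through the ranks.

To motivate (3), write the Gaussian likelihood of an unknown increasing transformation of $Y$, and replace the derivatives in its Jacobian by difference quotients. The same replacement underlies maximum spacing estimation (Cheng and Amin, 1983). The matrix $W$ acts as a working precision matrix.

### 3.2 Estimating the Copula Parameter

**Unobserved trees:** Let the design be the grid $\{1/N,\dots,1\}^p$ with $N=2^L$, so that $n=N^p$. On $\mathbb R^N$, let $P_0$ project onto the constants. For $1\le l\le L$, let $P_l$ project onto the $2^{l-1}$ Haar vectors supported on dyadic intervals of length $N2^{1-l}$. For $l\in\{0,\dots,L\}^p$, put $P_l=P_{l_1}\otimes\dots\otimes P_{l_p}$ and $|l|=\sum_al_a$. Define
$$W=\sum_{l:\,2^{|l|}>\sqrt n}P_l,\qquad A=\sum_{l\in\mathcal S_\ell}P_l,\qquad\mathcal S_\ell=\{l\in\{1,\dots,L\}^p:|l|=\ell\}.$$
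Here $\ell$ is the largest integer in $[p,pL/2]$ for which $d=\operatorname{rank}A=2^{\ell-p}|\mathcal S_\ell|$ is at most $m$. The estimator is
$$\hat\theta=\frac{\|A\hat Z(W)\|^2-d}{\mathbb E\operatorname{tr}(AG)}.\tag{4}$$
Its denominator is computed from the tree prior.

**Known kernel:** Now let $G$ in (2) be any known correlation matrix, with eigenvalues $\lambda_i$. Put
$$d_1=\sum_i\min(\lambda_i,1),\qquad d_2=\sum_i\min(\lambda_i,1)^2 .$$
For $\tau\in\Theta$, let $G^\circ=HGH$, $W_\tau=H(I+\tau G^\circ)^{-1}$, $A_\tau=\tau W_\tau G^\circ W_\tau$ and
$$U(\tau)=\frac{\hat Z(W_\tau)^\top A_\tau\hat Z(W_\tau)-\operatorname{tr}A_\tau}{\operatorname{tr}(A_\tau G^\circ)}.$$
This is a quadratic variance-component estimator in the style of Rao (1971), applied to $\hat Z$. We iterate it with Le Cam's rounding device. The constant $\delta>0$ is that of Assumption 2 below.

> **Algorithm 1** (rank-based estimation with a known kernel)
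>
> 1. Set $\tau_0=\theta_-$ and $j_0=\lceil1/\delta\rceil$.
> 2. For $j=1,\dots,j_0$, put $\rho_j=\max(n^{-j\delta/2},d_2^{-1/2})$, and let $\tau_j$ be a point of $(\theta_-+\rho_j\mathbb Z)\cap\Theta$ nearest to $U(\tau_{j-1})$.
> 3. Return $\hat\theta=U(\tau_{j_0})$ and $\hat Z=\hat Z(W_{\tau_{j_0}})$.

## 4 Theoretical Results

### 4.1 Notation and Assumptions

The norm $\|\cdot\|$ is Euclidean and is not divided by $\sqrt n$. We write $X_n\prec X_n'$ if $\mathbb P(|X_n|>n^\eta X_n')\to0$ for every $\eta>0$. Constants $C$ and $c_0>0$ may change between lines and never depend on $n$ or $m$.

**Assumption 1** (unobserved trees).

- (A1.1) The design is the dyadic grid of Section 3.2.
- (A1.2) The trees are independent and identically distributed. Given its number of leaves $K$ and its set $Q$ of splitting covariates, a tree is uniform over all corresponding tree partitions of the design with non-empty leaves.
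- (A1.3) $\mathbb EK^{p+1}\le C$ and $\mathbb P(K=p+1,|Q|=p)\ge c_0$.

The prior of WSK, with fixed hyperparameters, $\nu\in(0,1)$ and minimum leaf size one, satisfies (A1.2) and (A1.3). Its splitting probability $\nu^{\text{depth}}$ is subcritical beyond a fixed depth, so $K$ has exponential tails.

**Assumption 2** (known kernel).

- (A2.1) $\|f\|_\infty=O_P(1)$ for $f\sim\mathcal N(0,G)$.
- (A2.2) For some $\delta>0$ and all large $n$, $1+d_1^2/n\le n^{-\delta}d_2$.

Condition (A2.2) holds whenever $\lambda_i\asymp ni^{-\beta}$ with $\beta>1$, since then $d_1\asymp d_2\asymp n^{1/\beta}$. By Lemma A.1, Assumption 2 also holds on every design for fixed tree ensembles with $\bar K\le K_0$, provided $d_2$ grows at least like a positive power of $n$.

### 4.2 Lower bound

**Theorem 1.** *Under the standing conditions there is $c_0=c_0(p,K_0,\Theta)>0$ such that, for all $n$ and $m$, every design and all estimators $\tilde\theta$ and $\tilde F$,*
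$$\sup_{\theta,F_Y}\mathbb P\bigl(|\tilde\theta-\theta|\ge c_0r_{n,m}\bigr)\ge\tfrac14,\qquad\sup_{\theta,F_Y}\mathbb P\bigl(\|\tilde F-F_Y\|_\infty\ge c_0\bigr)\ge\tfrac14 .$$
*This holds even if $\mathcal E$ is observed and $F_Y$ is known to be Gaussian.*

The proof is in the SM, Section B. In particular, neither a two-stage nor a joint Bayesian procedure is uniformly consistent for $c$ when $m$ is fixed.

### 4.3 Recovery from the ranks

For a covariance matrix $\Gamma$, an admissible $A$ and $\iota\in\{0,1\}$, define $\Lambda_\iota(A)\ge1$ by
$$n\Lambda_\iota(A)^2=n+\Bigl(\sum_i|(A+A\Gamma)_{ii}-\iota|\Bigr)^2+\max_yy^\top A\Gamma Ay+\max_y\bigl|\operatorname{tr}\{(\operatorname{diag}(y)A\Gamma)^2\}\bigr|,\tag{5}$$
where both maxima are over $y\in[-1,1]^n$.

**Lemma 1.** *Let $Z=f+\xi$ with independent $f\sim\mathcal N(0,\Gamma)$ and $\xi\sim\mathcal N(0,I)$, and suppose $\|f\|_\infty=O_P(1)$. Let $W$ and $A$ be admissible, let $\epsilon\in(0,1/2]$, and put $\omega=\epsilon^{-1/2}+\Lambda_1(W)$. Here $\Gamma$, $W$, $A$ and $\epsilon$ are deterministic and may depend on $n$. Then $\hat Z=\hat Z(W)$ satisfies*

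*(i) $\|\hat Z-HZ\|\prec\Lambda_1(W)$;*

*(ii) $\hat Z^\top A\hat Z-Z^\top AZ\prec\omega\{\omega+\Lambda_0(A)\}+\epsilon^{1/2}\|AZ\|$.*

The proof is in the SM, Section C. Gaussian integration by parts shows that the sum of the entries of $WZ$ above any rank is close to $n$ times the density of the pseudo-responses at that rank. That is approximately the reciprocal of the local spacing, and equality of the two is the first-order condition of (3).

### 4.4 Sharpness of the lower bound

**Theorem 2.** *Under Assumption 1, for all sequences of $m\ge1$, $\theta\in\Theta$ and continuous $F_Y$, the estimator (4) satisfies*
$$\hat\theta-\theta=O_P(r_{n,m}),\qquad\|\hat Z(W)-HZ\|\prec1 .$$
*Thus $r_{n,m}$ is the minimax rate under Assumption 1, whether or not the trees are observed.*

For a known kernel, let
$$\mathcal I_n(\theta)=\frac12\sum_i\frac{\lambda_i^2}{(1+\theta\lambda_i)^2}\asymp d_2$$
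be the Fisher information in the unobserved vector $Z$.

**Theorem 3.** *Let $G$ in (2) be a known correlation matrix that satisfies Assumption 2.*

*(i) For all sequences of $\theta\in\Theta$ and continuous $F_Y$, the output of Algorithm 1 satisfies*
$$\mathcal I_n(\theta)^{1/2}(\hat\theta-\theta)\to\mathcal N(0,1)\ \text{ in distribution},\qquad\|\hat Z-HZ\|\prec1 .$$

*(ii) For every interior $\theta\in\Theta$, every $z>0$ and every estimator $\tilde\theta$,*
$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup\ \mathbb P_{\theta',F_Y}\bigl(\mathcal I_n(\theta)^{1/2}|\tilde\theta-\theta'|>z\bigr)\ge2\Phi(-z),$$
*where the supremum is over $|\theta'-\theta|\le M\mathcal I_n(\theta)^{-1/2}$ and Gaussian $F_Y$.*

Theorems 2 and 3 are proved in the SM, Sections D and E. In both settings the loss is due to the unknown scale of the marginal. Leaving its shape unknown as well does not change the rate in Theorem 2 or the constant in Theorem 3.

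**Remark 1.** Take $p=1$, distinct design points, and $m=n-1$ stumps, one between each pair of neighbors. Then $HGH$ is $2/m$ times the pseudo-inverse of the path Laplacian, with non-zero eigenvalues $\{2m\sin^2(\pi k/2n)\}^{-1}$ for $1\le k<n$. A Riemann sum gives $\mathcal I_n(\theta)\sim\sqrt{2n}/(8\theta^{3/2})$. The optimal asymptotic variance is therefore $4\sqrt2\,\theta^{3/2}n^{-1/2}$. With a known marginal, $2(1+\theta)^2n^{-1}$ is attainable.

**Remark 2.** These results do not conflict with Theorem 1 of WSK, whose target is $c_n^*$. They show that concentration at $c_n^*$ does not imply recovery of $c$, and they limit any version of that theorem with target $c$ and an estimated marginal.

## 5 Discussion

We have identified the cost of an unknown marginal in the BART copula process, and we draw three conclusions.

First, the cost appears in the rate of convergence, unlike in independent and ergodic copula models. It can matter at usual ensemble sizes. The information in $Z$ about $\log c$ is at most $m\bar K/2$ for every $n$. For 75 trees with at most five leaves, the sizes reported by WSK, the Cramér–Rao bound on the standard error is therefore above $0.07$.

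Second, the bound (1) cannot be improved in general, including its logarithmic factor. Under Assumption 1 it is attained with no knowledge of the realized trees or the marginal.

Third, under either of our assumptions the ranks determine the centered pseudo-responses almost exactly. This holds for tree ensembles even though their marginal is not consistently estimable. Program (3) is thus an alternative first stage for copula process models.

Several questions remain. We have not found the optimal constant for unobserved trees, and our matching rate for that case is proved only on grids. We also do not know whether a posterior based on the rank likelihood (Hoff, 2007) attains these bounds.

---

# Supplementary Material

## A Properties of Tree Ensembles

**Lemma A.1.** *For every design and every fixed ensemble, the following hold.*

*(i) For each integer $b\ge1$ there is a subspace $V_b\subset\mathbb R^n$, depending only on the design, with*
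$$\dim V_b\le C(n/b)(\log n)^{p-1},\qquad\operatorname{dist}(1_T,V_b)^2\le Cb(\log n)^{p-1}\ \text{ for every box }T.$$

*(ii) $d_1\le C\bar Kr_{n,m}^{-2}$.*

*(iii) $\mathbb E\|f\|_\infty\le C\bar K^{1/2}$.*

*Proof.* (i) We use the range-tree decomposition (Bentley, 1979). Replace each covariate by its rank, breaking ties arbitrarily. A box becomes a product of integer intervals. A *slab* is the set of design points whose first $p-1$ ranks lie in prescribed dyadic intervals. Each point lies in at most $C(\log n)^{p-1}$ slabs.

Order each slab by the last rank and divide it into consecutive blocks of exactly $b$ points, leaving fewer than $b$ over. Let $V_b$ be the span of the block indicators. This gives the dimension bound.

An integer interval is a disjoint union of $O(\log n)$ dyadic intervals. So a box is a disjoint union of at most $C(\log n)^{p-1}$ runs of consecutive points of slabs. Each run consists of whole blocks and at most $2b$ other points, which gives the distance bound.

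(ii) Let $P$ project onto $V_b$, with $b=\lceil\sqrt n\rceil$. By Ky Fan's maximum principle, the eigenvalues of $G$ other than the largest $\dim V_b$ sum to at most
$$\operatorname{tr}\{(I-P)G\}\le C\bar Kb(\log n)^{p-1}.$$
Hence $d_1\le C\bar K\sqrt n(\log n)^{p-1}$. Also $d_1\le\operatorname{rank}G\le m\bar K$.

(iii) Let $\nu_a(t)\le m\bar K$ count the splits of the ensemble on covariate $a$ at positions below $t$. Two points in different leaves of a tree are separated by one of its splits. Therefore
$$\mathbb E(f_i-f_{i'})^2\le2c\sum_{a=1}^p|\nu_a(x_{ia})-\nu_a(x_{i'a})|.$$
The right side is the increment variance of $\sqrt{2c}\sum_aB_a(\nu_a(x_{ia}))$, for independent Brownian motions $B_a$. The Sudakov–Fernique inequality gives $\mathbb E\max_if_i\le2p(\theta\bar K)^{1/2}$. By symmetry, $\mathbb E\|f\|_\infty\le\mathbb E|f_1|+2\mathbb E\max_if_i$. ∎

## B Proofs of Proposition 1 and Theorem 1

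*Proof of Proposition 1.* (i) If $F_Y$ is known, we observe $Z/\sqrt{1+\theta}$. Let $W$ project onto $V_b^\perp$ with $b=\lceil n^{1/4}\rceil$. Its rank $n'$ satisfies $n'/n\to1$, and $\mathbb E\|Wf\|^2=o(\sqrt n)$ by Lemma A.1(i). Since $\mathbb E(\xi^\top Wf)^2=\mathbb E\|Wf\|^2$,
$$\|WZ\|^2=\|W\xi\|^2+o_P(\sqrt n),\qquad\|W\xi\|^2\sim\chi^2_{n'}.$$
Define $1+\hat\theta=n'/\|WZ/\sqrt{1+\theta}\|^2$ and apply the delta method.

(ii) Condition on $f$ and let $X$ be a uniform random index. The variable $\Phi^{-1}(F_Y^n(Y_X))$ is standard normal and is an increasing bijection of $Z_X$. Its mean conditional variance given $X$ is $\gamma_n$. The Gaussian maximum entropy property and Jensen's inequality show that the mutual information of $X$ and $Z_X$ is at least $\frac12\log(1/\gamma_n)$.

Since $Z_X=f_X+\xi_X$, the same property bounds this information above by $\frac12\log(1+\|Hf\|^2/n)$. Thus $mc_n^*\le\|Hf\|^2/n$. By the Cauchy–Schwarz inequality, $\mathbf 1^\top G_j\mathbf 1\ge n^2/K^j$. Jensen's inequality then gives
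$$\mathbb E\|Hf\|^2/n=\theta\bigl(1-\mathbb E\,\mathbf 1^\top G\mathbf 1/n^2\bigr)\le\theta(1-1/K_0).$$
The probability bound follows from Markov's inequality. ∎

*Proof of Theorem 1.* Pair each $\theta$ with $F_Y=\mathcal N(0,1+\theta)$, so that $Y=Z$. Take $\theta_0=\theta_-$ and $\theta_1=\theta_0+2c_0r_{n,m}$, which lies in $\Theta$ for small $c_0$. Put $y_i=(\theta_1-\theta_0)\lambda_i/(1+\theta_0\lambda_i)\ge0$. The Kullback–Leibler divergence of the law of $(\mathcal E,Y)$ under $\theta_1$ from that under $\theta_0$ is
$$\tfrac12\mathbb E\sum_i\{y_i-\log(1+y_i)\}\le\tfrac14\mathbb E\sum_iy_i^2\le Cc_0^2r_{n,m}^2\,\mathbb Ed_1\le Cc_0^2K_0,$$
by Lemma A.1(ii). For small $c_0$ this is at most $1/2$. By Pinsker's inequality the total variation distance is then at most $1/2$, and Le Cam's two-point argument gives the first claim.

For the second claim, fix $\theta=\theta_-$ and compare the marginals $\mathcal N(0,1+\theta)$ and $\mathcal N(t,1+\theta)$. They give $Y=Z$ and $Y=Z+t\mathbf 1$. The latter also results from adding $t/m$ to every leaf value. By data processing, the divergence is at most
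$$\mathbb E\,\frac{m\bar K(t/m)^2}{2c}\le\frac{K_0t^2}{2\theta}.$$
Take $t^2=\theta/K_0$. The two marginals are then a fixed distance apart, and the same argument applies. ∎

## C Proof of Lemma 1

### C.1 Preliminaries

For $z\in\mathbb R^n$ and $v\perp\mathbf 1$, define
$$S_k(v)=\sum_{j>k}v_{\pi(j)},\qquad|z|_+^2=\sum_{k<n}k_*^2D_k(z)^2,\qquad|v|_-^2=\sum_{k<n}\frac{S_k(v)^2}{k_*^2}.$$
Summation by parts gives $z^\top v=\sum_kD_k(z)S_k(v)$. Hardy's inequality $\sum_k(k^{-1}\sum_{j\le k}v_j)^2\le4\sum_jv_j^2$, applied to each half of the ranks, gives $|v|_-\le2\|v\|$. Consequently
$$|z^\top v|\le|z|_+|v|_-,\qquad|v|_-\le2\|v\|,\qquad\|Hz\|\le2|z|_+,\tag{C.1}$$
where the last bound follows by taking $v=Hz$.

Since $\|f\|_\infty=O_P(1)$, it suffices to work on $\mathcal B=\{\|f\|_\infty\le B\}$ for an arbitrary fixed $B$. Constants and deterministic factors $n^{o(1)}$ may depend on $B$. Put
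$$F(t)=\frac1n\sum_i\Phi(t-f_i),\qquad g=F',\qquad q=F^{-1},\qquad J=g\circ q=1/q'.$$
On $\mathcal B$ we have $|g'(t)|\le(|t|+B)g(t)$ and $|q-\Phi^{-1}|\le B$. The normal hazard rate is increasing, so $g(t)\ge c_0\{1-F(t)\}$ for $t\ge0$. Likewise $g(t)\ge c_0F(t)$ for $t\le0$. Hence
$$q'(u)\le\frac C{\min(u,1-u)},\qquad|J'|\le|q|+B,\qquad|q''|\le(|q|+B)(q')^2.\tag{C.2}$$

Let $u_k=k/(n+1)$ and $V_k=F(Z_{\pi(k)})$, with $V_0=0$ and $V_{n+1}=1$. Given $f$, the $F(Z_i)$ are independent and the average of their laws is uniform. Apply Bernstein's inequality to all intervals with endpoints in $n^{-1}\mathbb Z$. With probability tending to one, every subinterval of $[0,1]$ of length $x/n$ then contains $x+O(\sqrt{x\log n}+\log n)$ of these points. So, with probability tending to one, $\|Z\|_\infty\le C\sqrt{\log n}$ and
$$|V_l-V_k-(u_l-u_k)|\le\frac{C\sqrt{l-k}\,\log n}{n},\qquad0\le k<l\le n+1.\tag{C.3}$$

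### C.2 Partial sums in rank order

**Lemma C.1.** *For admissible $A$ and $\iota\in\{0,1\}$,*
$$\sum_{k<n}\frac{\{S_k(AZ)-\iota\,nJ(V_k)\}^2}{k_*^2}\prec\Lambda_\iota(A)^2 .$$

*Proof.* Write $\Lambda=\Lambda_\iota(A)$ and
$$X(t)=\sum_i(AZ)_i\,1\{Z_i>t\}-\iota\,ng(t).$$
The $k$th numerator is $X(Z_{\pi(k)})^2$. Averaging $y^\top A\Gamma Ay$ over sign vectors $y$ shows that $\mathbb E\|Af\|^2\le n\Lambda^2$.

*Step 1: fixed thresholds.* Let $t_l=\Phi^{-1}(l/n)$ for $1\le l<n$. We show that
$$\mathbb E\{X(t_l)^2;\mathcal B\}\le n^{o(1)}l_*\Lambda^2 .\tag{C.4}$$
Because $A\mathbf 1=0$, changing the signs of $f$, $\xi$ and $t$ leaves $X(t)$ almost surely unchanged. So assume $t=t_l\ge0$. As $t\le\sqrt{2\log n}$,
$$\kappa_l:=\sup_{|y|\le B}\bigl[\mathbb E\{(1+\xi_1^2)1(y+\xi_1>t)\}+\phi(t-y)\bigr]\le C(1+t)^2e^{Bt}\Phi(-t)\le n^{o(1)}\frac{l_*}n .$$
Also $\kappa_l\le3$. Let $\psi$ be a smooth function that equals $\Phi(y-t)$ for $|y|\le B$ and has $|\psi|,|\psi'|\le2\kappa_l$ on $\mathbb R$. Put $h_i=1\{Z_i>t\}$, $\psi_i=\psi(f_i)$ and $\psi_i'=\psi'(f_i)$. On $\mathcal B$,
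$$\mathbb E(h_i\mid f)=\psi_i,\qquad\mathbb E(h_i\xi_i\mid f)=\psi_i',\qquad ng(t)=\sum_i\psi_i'.$$
Thus $X(t)=X_1+X_2+X_3+X_4$ on $\mathcal B$, where
$$\begin{aligned}
X_1&=\sum_iA_{ii}(h_i\xi_i-\psi_i')+\sum_{i\ne j}A_{ij}\psi_i\xi_j+\sum_{i\ne j}A_{ij}(h_i-\psi_i)\xi_j,\\
X_2&=\sum_i(h_i-\psi_i)(Af)_i,\\
X_3&=\sum_i\psi_i(Af)_i-\sum_i(A\Gamma)_{ii}\psi_i',\\
X_4&=\sum_i\{(A+A\Gamma)_{ii}-\iota\}\psi_i'.
\end{aligned}$$

Given $f$ in $\mathcal B$, the first two sums in $X_1$ have second moments at most $Cn\kappa_l$, because $A$ has operator norm at most one. The third has second moment
$$\sum_{i\ne j}A_{ij}^2\{\operatorname{Var}(h_i\mid f)+\psi_i'\psi_j'\}\le Cn\kappa_l .$$
Next, $\mathbb E(X_2^2;\mathcal B)\le\kappa_l\mathbb E\|Af\|^2\le\kappa_ln\Lambda^2$, and $X_4^2\le4\kappa_l^2n\Lambda^2$ by (5).

For $X_3$ we use the second-order Stein identity (see Bellec and Zhang, 2021). If $\zeta$ is standard Gaussian and $w$ is a smooth vector field with bounded Jacobian, then
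$$\mathbb E\{\zeta^\top w(\zeta)-\operatorname{div}w(\zeta)\}^2=\mathbb E\|w(\zeta)\|^2+\mathbb E\operatorname{tr}\{(\nabla w(\zeta))^2\}.$$
Write $f=\Gamma^{1/2}\zeta$ and take $w(\zeta)=\Gamma^{1/2}A\psi(f)$, with $\psi$ applied entrywise. The left side is $\mathbb EX_3^2$. The right side is
$$\mathbb E\,\psi(f)^\top A\Gamma A\psi(f)+\mathbb E\operatorname{tr}\{(\operatorname{diag}(\psi'(f))A\Gamma)^2\}\le4\kappa_l^2n\Lambda^2,$$
again by (5). This proves (C.4).

*Step 2: random thresholds.* The points $t_l$ divide $\mathbb R$ into $n$ cells. Assign to each cell $\mathcal C$ one of its finite endpoints $t_{l(\mathcal C)}$. Each endpoint is used at most twice. Normal tail estimates as in Step 1 give, uniformly in $\mathcal C$ and $|y|\le B$,
$$\int_{\mathcal C}(1+|t|)\phi(t-y)\,dt\le n^{o(1)-1}.$$
This has three consequences on $\mathcal B$.

- With probability tending to one, every cell contains at most $n^{o(1)}$ of the $Z_i$.
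- The function $ng$ varies by at most $n^{o(1)}$ over a cell.
- The variable $\Xi_{\mathcal C}=\sum_i(Af)_i^21\{Z_i\in\mathcal C\}$ satisfies $\mathbb E(\Xi_{\mathcal C};\mathcal B)\le n^{o(1)}\Lambda^2$.

Also $\|A\xi\|_\infty\le C\sqrt{\log n}$ with probability tending to one. On these events, $Z_{\pi(k)}\in\mathcal C$ implies
$$X(Z_{\pi(k)})^2\le n^{o(1)}\{X(t_{l(\mathcal C)})^2+1+\Xi_{\mathcal C}\}.$$

It also implies $k_*\ge n^{-o(1)}l(\mathcal C)_*$. This is trivial for the two unbounded cells. On a bounded cell, $\min(F,1-F)\ge n^{-o(1)}l(\mathcal C)_*/n$, while (C.3) gives $\min(V_k,1-V_k)\le Ck_*(\log n)/n$.

The sum in the lemma is therefore at most
$$n^{o(1)}\sum_{\mathcal C}\frac{X(t_{l(\mathcal C)})^2+1+\Xi_{\mathcal C}}{l(\mathcal C)_*^2}.$$
By (C.4), the expectation of this bound on $\mathcal B$ is at most $n^{o(1)}\Lambda^2$. Markov's inequality completes the proof. ∎

### C.3 Smoothed order statistics

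Define $z^0\in\mathbb R^n$ by $z^0_{\pi(k)}=q(u_k)$.

**Lemma C.2.** *We have $\|z^0-Z\|\prec1$. Moreover $z^0-Z=\bar e+r$, where $|\bar e|_+\prec\epsilon^{-1/2}$ and $\|r\|\prec\epsilon^{1/2}$.*

*Proof.* Put $e_k=q(u_k)-q(V_k)$ and $k^\circ=\min(k,n+1-k)$. With $L_n=C(\log n)^4$, we claim that on the event of (C.3)
$$|e_k|\le\frac{L_n}{\sqrt{k^\circ}},\qquad|e_l-e_k|\le\frac{L_n\sqrt{l-k}}{k^\circ}\quad\text{for }1\le l-k\le\max(1,k^\circ/2).\tag{C.5}$$
If $k^\circ\le(\log n)^3$, both bounds follow from $\max_k|e_k|\le C\sqrt{\log n}$.

Otherwise let $w=V_k-u_k$. By (C.3), $|w|\le C\sqrt{k^\circ}(\log n)/n=o(k^\circ/n)$. For large $n$, the points $u_k$, $u_l$, $V_k$, $V_l$ and $u_l+w$ are all at distance at least $k^\circ/(4n)$ from $\{0,1\}$. On that range, (C.2) gives
$$q'\le Cn/k^\circ,\qquad|q''|\le C\sqrt{\log n}\,(n/k^\circ)^2.$$
The first bound in (C.5) follows. For the second, write
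$$e_l-e_k=\{q(u_l)-q(u_l+w)-q(u_k)+q(u_k+w)\}+\{q(u_l+w)-q(V_l)\}.$$
The first bracket has size at most $\sup|q''|\,|w|(u_l-u_k)\le C(\log n)^{3/2}(l-k)(k^\circ)^{-3/2}$. By (C.3), the second has size at most $C\sqrt{l-k}\,(\log n)/k^\circ$. This proves (C.5), and hence $\|z^0-Z\|^2\le CL_n^2\log n$.

Now place knots $k_0=1$ and $k_{j+1}=k_j+\max(1,\lfloor\epsilon k_j^\circ\rfloor)$ until $n$ is reached. Each step has length at least $\epsilon k_j^\circ/2$, so there are at most $C\epsilon^{-1}\log n$ knots. Let $\bar e_{\pi(k)}$ interpolate $e_k$ linearly between the knots.

By (C.5), each interval between knots contributes at most $CL_n^2$ to $|\bar e|_+^2$. The remainder $r$ vanishes at the knots, and elsewhere $r_{\pi(k)}^2\le CL_n^2\epsilon/k^\circ$. Summation gives both bounds. ∎

### C.4 Conclusion

Regard the objective in (3) as a function $\Psi$ of the spacings $D=(D_k)$. Its partial derivatives are $S_k(Wz)-1/D_k$. Let $\hat D$ and $D^0$ be the spacings of $\hat Z$ and $z^0$.

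By the mean value theorem, $1/D_k^0=(n+1)J(\bar u_k)$ for some $\bar u_k\in[u_k,u_{k+1}]$. By (C.2), $D_k^0\le C/k_*$, so $D^0$ is feasible for large $n$. Optimality gives $\nabla\Psi(\hat D)^\top(\hat D-D^0)\le0$. Since $W$ is positive semidefinite,
$$-\nabla\Psi(D^0)^\top(\hat D-D^0)\ge\sum_k\frac{(\hat D_k-D_k^0)^2}{\hat D_kD_k^0}\ge\frac{|\hat Z-z^0|_+^2}{(\log n)^2}.$$
The Cauchy–Schwarz inequality yields
$$|\hat Z-z^0|_+\le(\log n)^2\Bigl(\sum_k\frac{\{\partial_k\Psi(D^0)\}^2}{k_*^2}\Bigr)^{1/2}.\tag{C.6}$$
Decompose
$$\partial_k\Psi(D^0)=S_k(W(z^0-Z))+\{S_k(WZ)-nJ(V_k)\}+\{nJ(V_k)-(n+1)J(\bar u_k)\}.$$
We bound each term in the weighted norm of (C.6).

- The first is at most $2\|z^0-Z\|\prec1$, by (C.1) and Lemma C.2.
- The second is $\prec\Lambda_1(W)$, by Lemma C.1.
- By (C.2) and (C.3), the third has entries of size at most $C(\log n)^{3/2}\sqrt{k_*}$, so its norm is $\prec1$.

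Thus $|\hat Z-z^0|_+\prec\Lambda_1(W)$. Part (i) follows from (C.1) and Lemma C.2.

For part (ii), write $\hat Z-Z=a+r$ with $a=\hat Z-z^0+\bar e$, so that $|a|_+\prec\omega$. By (C.1),
$$|\hat Z^\top A\hat Z-Z^\top AZ|\le2|a|_+|AZ|_-+2\|r\|\,\|AZ\|+(2|a|_++\|r\|)^2 .$$
Lemma C.1 with $\iota=0$ gives $|AZ|_-\prec\Lambda_0(A)$, and the claim follows. ∎

## D Proof of Theorem 2

For $p\le\ell\le pL/2$ we have $|\mathcal S_\ell|\asymp\ell^{p-1}$. To see the lower bound for large $\ell$, choose $l_1,\dots,l_{p-1}$ within $\ell/(2p^2)$ of $\ell/p$. The choice of $\ell$ therefore gives $d\asymp r_{n,m}^{-2}$ and $d\le m$. Put $\lambda=n4^{-\ell}\ge1$. Then
$$d\lambda\asymp n2^{-\ell}\ell^{p-1}\ge\sqrt n .$$

In one dimension, let $T$ be an interval and $l\ge1$. The vector $P_l1_T$ is bounded by one, and is supported on the at most two dyadic intervals of length $N2^{1-l}$ that are cut by an endpoint of $T$. For a box $T$ and every multi-index $l$, it follows that
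$$\|P_l1_T\|^2\le\|P_l1_T\|_1\le4^pn2^{-|l|}.\tag{D.1}$$

*Step 1: moments of the kernel.* We show that
$$\operatorname{tr}(AG_1)\le CK^1d\lambda,\qquad\mathbb E\operatorname{tr}(AG_1)\ge c_0d\lambda,\qquad\mathbb E\operatorname{tr}(AG_1AG_2)\le Cd\lambda^2.\tag{D.2}$$
The first bound follows from (D.1).

For a tree, consider the $p$ subsets of $\{1,\dots,N-1\}$ formed by its cut positions in each coordinate. Each has fewer than $K$ elements. Moving these positions by increasing maps is a bijection between partitions, and preserves $K$ and $Q$. By (A1.2), given the partition up to such moves, the $p$ sets are independent and uniform among sets of their sizes.

If $K=p+1$ and $|Q|=p$, each covariate is split once. There are then boundedly many patterns, each with $(N-1)^p$ realizations. One pattern has the leaf $\prod_a\{1,\dots,b_a\}$, in grid coordinates. By (A1.3) it occurs with probability at least $c_0$, and the $b_a$ are then independent and uniform.

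In one dimension, with $w=N2^{1-l}$ and $j=b\bmod w$,
$$\|P_l1_{\{1,\dots,b\}}\|^2=\min(j,w-j)^2/w .$$
The average over $b$ is at least $c_0w$. Multiplying over coordinates and summing over $\mathcal S_\ell$ proves the second bound.

For the third bound, note that
$$\operatorname{tr}(AG_1AG_2)=\sum_{T,T'}(1_T^\top A1_{T'})^2,$$
where $T$ and $T'$ run over the leaves of trees 1 and 2. Let $O_l$ be the event that, in every coordinate $a$, these trees have cuts within distance $N2^{1-l_a}$ of each other. For $l\in\mathcal S_\ell$, the support property and (D.1) give
$$|1_T^\top P_l1_{T'}|\le Cn2^{-\ell}\,1(O_l).$$
We have $O_l\cap O_{l'}=O_{l\vee l'}$, where $\vee$ is the coordinatewise maximum. A union bound in each coordinate gives
$$\mathbb P(O_{l\vee l'}\mid K^1,K^2)\le C(K^1K^2)^p2^{-|l\vee l'|}.$$
Since $|l\vee l'|=\ell+\|l-l'\|_1/2$, condition (A1.3) yields
$$\mathbb E\operatorname{tr}(AG_1AG_2)\le Cn^24^{-\ell}\sum_{l,l'\in\mathcal S_\ell}2^{-|l\vee l'|}\le Cn^28^{-\ell}|\mathcal S_\ell|\le Cd\lambda^2 .$$

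*Step 2: the estimator based on $Z$.* We have $\mathbb E\|AZ\|^2=d+\theta\,\mathbb E\operatorname{tr}(AG)$. Conditioning on $\mathcal E$ gives
$$\operatorname{Var}\|AZ\|^2=2\mathbb E\|A+\theta AGA\|_F^2+\theta^2\operatorname{Var}\{\operatorname{tr}(AG)\}.$$
The trees are independent and $\|AG_1A\|_F\le\operatorname{tr}(AG_1)$. So (D.2) bounds this variance by
$$C(d+d\lambda^2+d^2\lambda^2/m)\le Cd\lambda^2 .$$
The denominator of (4) is of order $d\lambda$. With $Z$ in place of $\hat Z$, the estimator therefore has error $O_P(d^{-1/2})$.

*Step 3: replacing $Z$ by $\hat Z$.* Fix a constant $M$ and any sequence of ensembles with $\bar K\le M$. By Lemma A.1(iii), $\|f\|_\infty=O_P(1)$. Here $\Gamma=(\theta/m)\sum_T1_T1_T^\top$, where the sum runs over all $m\bar K$ leaves.

Suppose a symmetric matrix $R$ satisfies $\|R1_T\|_1\le\beta$ for every box $T$. Let $y\in[-1,1]^n$ and $\Delta=\operatorname{diag}(y)$. Then
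$$\sum_i|(R\Gamma)_{ii}|\le\theta M\beta,\qquad y^\top R\Gamma Ry\le\theta M\beta^2,$$
$$|\operatorname{tr}\{(\Delta R\Gamma)^2\}|=\frac{\theta^2}{m^2}\Bigl|\sum_{T,T'}(1_{T'}^\top\Delta R1_T)(1_T^\top\Delta R1_{T'})\Bigr|\le(\theta M\beta)^2 .$$
By (D.1), we may take $\beta=n^{1/2+o(1)}$ for $R=W$, and $\beta=n^{1/2+o(1)}\sqrt\lambda$ for $R=A$. Moreover
$$\sum_i|W_{ii}-1|=\operatorname{rank}(I-W)\le n^{1/2+o(1)},\qquad\sum_i|A_{ii}|=d\le n^{1/2+o(1)}.$$
Hence $\Lambda_1(W)\le n^{o(1)}$ and $\Lambda_0(A)\le n^{o(1)}\sqrt\lambda$. Lemma 1 with $\epsilon=n^{-1/8}$ gives $\|\hat Z-HZ\|\prec1$ and
$$\|A\hat Z\|^2-\|AZ\|^2\prec n^{1/8}\sqrt\lambda+n^{-1/16}\|AZ\| .$$

These bounds hold along every sequence of ensembles with $\bar K\le M$, and so uniformly over such ensembles. As $\bar K=O_P(1)$, they also hold unconditionally. Finally, $\|AZ\|=O_P(\sqrt{d\lambda})$ and $\sqrt{d\lambda}\ge c_0n^{1/4}$. The difference above is thus $o_P(\lambda\sqrt d)$, and it changes (4) by $o_P(d^{-1/2})$. The minimax statement follows from Theorem 1. ∎

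## E Proof of Theorem 3

(i) Replace $f$ by $Hf$. This shifts all entries of $Z$ equally, so it changes neither the ranks nor $HZ$, and (A2.1) still holds. Now $\Gamma=\theta G^\circ$. By eigenvalue interlacing, $d_1$, $d_2$ and $\mathcal I_n$ change by $O(1)$ when computed from the eigenvalues $\lambda_i^\circ$ of $G^\circ$. This is negligible because $d_2\ge n^\delta$.

Let $\tau\in\Theta$ be a deterministic sequence. Let $U^0(\tau)$ denote $U(\tau)$ with $Z$ in place of $\hat Z$. Diagonalizing $G^\circ$ gives
$$U^0(\tau)-\theta=\frac{\sum_i\lambda_i^\circ(1+\theta\lambda_i^\circ)(1+\tau\lambda_i^\circ)^{-2}(\zeta_i^2-1)}{\sum_i(\lambda_i^\circ)^2(1+\tau\lambda_i^\circ)^{-2}},$$
where the $\zeta_i$ are independent standard normal and do not depend on $\tau$. Each coefficient is $1+O(|\tau-\theta|)$ times its value at $\tau=\theta$. Therefore
$$U^0(\tau)-U^0(\theta)=O_P(|\tau-\theta|d_2^{-1/2}),\qquad\mathcal I_n(\theta)^{1/2}\{U^0(\theta)-\theta\}\to\mathcal N(0,1).\tag{E.1}$$
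The limit follows from Lyapunov's theorem, since the weights in the numerator are bounded and their sum of squares diverges.

We next apply Lemma 1. Both $W_\tau$ and $A_\tau$ are admissible, and their products with $\Gamma$ have bounded operator norm. So the two maxima in (5) are at most $Cn$ for each of them. Furthermore
$$W_\tau(I+\Gamma)=H+(\theta-\tau)W_\tau G^\circ .$$
The matrices $W_\tau G^\circ$ and $A_\tau(I+\Gamma)$ are positive semidefinite with trace at most $Cd_1$. With $\kappa=1+d_1/\sqrt n$, it follows that
$$\Lambda_1(W_\tau)\le C(1+|\tau-\theta|\kappa),\qquad\Lambda_0(A_\tau)\le C\kappa .\tag{E.2}$$
Also $\mathbb E\|A_\tau Z\|^2\le Cd_2$, and (A2.2) gives $\kappa\le Cn^{-\delta/2}\sqrt{d_2}$. By Lemma 1(ii) with $\epsilon=n^{-\delta/4}$, the error in the quadratic form is
$$\prec n^{\delta/4}\kappa+n^{\delta/8}|\tau-\theta|\kappa^2+n^{-\delta/8}\sqrt{d_2}\le C\bigl(n^{-\delta/8}\sqrt{d_2}+n^{-7\delta/8}|\tau-\theta|d_2\bigr).$$
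Dividing by $\operatorname{tr}(A_\tau G^\circ)\asymp d_2$ gives
$$U(\tau)-U^0(\tau)=o_P\bigl(d_2^{-1/2}+n^{-\delta/2}|\tau-\theta|\bigr).\tag{E.3}$$

We now show by induction that $\tau_j-\theta=O_P(\rho_j)$, where $\rho_0=1$. Suppose this holds for $j-1$. With probability arbitrarily close to one, $\tau_{j-1}$ is one of a bounded number of deterministic grid points within $O(\rho_{j-1})$ of $\theta$. So (E.1) and (E.3) apply to it, and $U(\tau_{j-1})-\theta=O_P(\rho_j)$. Rounding preserves this order.

Since $d_2\le n$, we have $\rho_{j_0}=d_2^{-1/2}$. The same argument gives
$$U(\tau_{j_0})=U^0(\theta)+o_P(d_2^{-1/2}),$$
and (E.1) yields the limit law. By (E.2), $\Lambda_1(W_\tau)=O(1)$ at the grid points within $O(\rho_{j_0})$ of $\theta$. Lemma 1(i) then gives $\|\hat Z-HZ\|\prec1$.

(ii) Pair $\theta'$ with $F_Y=\mathcal N(0,1+\theta')$, so that $Y\sim\mathcal N(0,I+\theta'G)$. For $\theta'=\theta+t\,\mathcal I_n(\theta)^{-1/2}$, put $y_i=(\theta'-\theta)\lambda_i/(1+\theta\lambda_i)$. Then $\max_i|y_i|\to0$ and $\sum_iy_i^2=2t^2$. Under $\theta$, the log-likelihood ratio is
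$$\frac12\sum_i\Bigl\{\frac{y_i\zeta_i^2}{1+y_i}-\log(1+y_i)\Bigr\}=\frac12\sum_iy_i(\zeta_i^2-1)-\frac{t^2}2+o_P(1),$$
with independent standard normal $\zeta_i$. The first term on the right is $t$ times an asymptotically standard normal variable that does not depend on $t$. So this submodel is locally asymptotically normal with unit information.

The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that in such a model the local asymptotic minimax risk for a subconvex loss is at least the expected loss of an $\mathcal N(0,1)$ variable. Applying it to the loss $1\{|x|>z\}$ proves the claim. ∎
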